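# Secondary gradient descent from a one-step expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cooper's two theorems on secondary gradient descent. They say that near the manifold of global minima, discrete gradient descent on $L_1=\sum|f_i|$ and noisy gradient descent on $L_2=\sum f_i^2$ both act as gradient descent on the trace of the Hessian of $L_2$. We deduce both from one Taylor expansion of the nearest-point projection, corrected by a quadratic term. The proof controls all errors for order $\tau^{-2}$ steps of size $\tau$, without stationary distributions or stochastic limit theorems. It also corrects a constant in the first theorem and removes the orthogonality assumptions from the second.

## 1. Introduction

In [C18], Cooper studied what gradient descent with step size $\tau$ does after it arrives near the manifold $M=\{f_1=\dots=f_d=0\}$. The answer is that it drifts along $M$, following gradient descent on $K=\operatorname{tr}\mathcal H(L_2)|_M$. Theorem 1 of that paper concerns discrete gradient descent on $L_1$, and Theorem 2 concerns gradient descent on $L_2$ with label noise of size $\epsilon$. Each is derived at leading order, by freezing the position along $M$, solving the normal dynamics and substituting the result into the tangential equation. The errors are not estimated.

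Rigorous results for label noise were obtained in [BGVV20] and [DML21]. The simplest proof we know that covers the whole time scale $\tau^{-2}$ is due to Li, Wang and Arora [LWA22, Corollary 5.2]. It uses the map sending a point to its limit under gradient flow, Falconer's theorem on the regularity of that map [F83], and Katzenberger's limit theorem for stochastic equations with large drift [K91]. This method handles much more general noise, and later work follows it [SSP24, LN26]. For $L_1$, the closest result we know is in [ALP22], which applies the same map to a slightly perturbed gradient descent on $\sqrt{L_2}$. That function equals $L_1$ when $d=1$.

Here we prove both of Cooper's theorems using Taylor's formula and the inequalities of Gronwall and Markov. A step of either algorithm has the form $w\mapsto w-\sum h_i\nabla f_i(w)$. We write down an approximate projection $\Phi$ to $M$ and compute once how such a step changes it. Taking $h_i=\pm\tau$ gives the first theorem, and taking $h_i=2\tau(f_i+\text{noise})$ gives the second. The normal dynamics never have to be solved.

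For $L_2$ the effective step size is $\tau^2\epsilon^2/2$, as in [C18]. For $L_1$ it is $\tau^2/8$ per step, or $\tau^2/4$ per pair of steps. This corrects the value $\tau^2/2$ per pair computed in [C18], which appears as $\tau/2$ in the statement there. An exact example in Section 7 confirms the correction.

**1.1. Acknowledgements.** Following a projection that is invariant under gradient flow is the idea of [K91], and differentiating the invariance to find the drift is taken from [LWA22]. Our $\Phi$ is a second-order substitute for their limit map. Expansions of that map appear in [PR15] and [LWA22], and the latter contains the matrix equation of Lemma 1. Adding a small corrector to an observable is the perturbed test function method [K84]. Second-order changes in conserved quantities are used to study normalized gradient descent in [J26]. The pairing of consecutive steps in Section 5 comes from [C18].

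## 2. General facts

The corrector comes from the following piece of linear algebra.

**Lemma 1.** *Let $G$ be a symmetric positive definite $d\times d$ matrix. Every $d\times d$ matrix $B$ can be written uniquely as*
$$B=GQ+A,\qquad Q^T=Q,\quad A^T=-A.$$
*The matrices $Q$ and $A$ depend smoothly on $G$ and $B$. If $G$ and $B$ are diagonal, then $A=0$.*

**Proof.** The condition on $Q$ is $GQ+QG=B+B^T$. In an orthonormal eigenbasis of $G$, the map $Q\mapsto GQ+QG$ multiplies the $(i,j)$ entry by $\lambda_i+\lambda_j>0$. So it is invertible on symmetric matrices, and its inverse is smooth in $G$. In the diagonal case, take $Q=G^{-1}B$. ∎

We also use the discrete Gronwall inequality. If $x_t\le b+C\tau^2\sum_{j<t}x_j$ for $0\le t\le T/\tau^2$, where $b,C\geq0$, then by induction $x_t\le b(1+C\tau^2)^t\le be^{CT}$.

## 3. Notation and assumptions

Let $f=(f_1,\dots,f_d):\mathbb R^n\to\mathbb R^d$ be smooth, with $d<n$, and put
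$$L_1=\sum_i|f_i|,\qquad L_2=\sum_if_i^2,\qquad M=f^{-1}(0).$$
Write $J=Df$, and let $H_i$ be the Hessian of $f_i$. Throughout, $J$ has rank $d$ on $M$. This holds in [C18], where the gradients $\nabla f_i$ are nonzero and perpendicular on $M$. The matrix $G=JJ^T$ is then positive definite on $M$. Since $\mathcal H(L_2)=2J^TJ$ there,
$$K=\operatorname{tr}\mathcal H(L_2)|_M=2\operatorname{tr}G.$$

Let $\pi$ be the nearest-point projection from a tubular neighborhood onto $M$. Let $P$ be the orthogonal projection onto the tangent space of $M$, and $\nabla_M$ the gradient along $M$.

Both algorithms have the form
$$w_{t+1}=w_t-J(w_t)^Th_t.$$

* For *discrete gradient descent on $L_1$*, we have $h_t=\tau\sigma_t$, where $\sigma_t\in\{\pm1\}^d$ lists the signs of the $f_i(w_t)$. If $f_i(w_t)=0$, either sign may be used.
* For *$\epsilon$-noisy gradient descent on $L_2$*, we have $h_t=2\tau(f(w_t)+\xi_t)$, where the $\xi_t$ are independent with law $\mathcal N(0,\epsilon^2I)$.

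We compare them with gradient descent on $K$ within $M$,
$$m_{t+1}=\pi\big(m_t-\eta\nabla_MK(m_t)\big)=m_t-\eta\nabla_MK(m_t)+O(\eta^2),\tag{3.1}$$
where $\eta$ is a fixed multiple of $\tau^2$.

Fix $m_0\in M$ and $T>0$. We consider the times $t\le T/\tau^2$ and write $\rho=|w_0-m_0|$. Since $K\ge0$, its gradient flow from $m_0$ travels a distance at most $\sqrt{uK(m_0)}$ in time $u$, so it exists for all time on the closed manifold $M$. For small $\tau$, its Euler approximation (3.1) therefore stays in a compact set $\Gamma\subset M$ independent of $\tau$.

We call a point *near* if it lies in a sufficiently small fixed neighborhood of $\Gamma$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $f,m_0,T$ and $\epsilon$.

The following two assumptions are needed only for $L_1$.

**Assumption 1.** The hypersurfaces $M_i=f_i^{-1}(0)$ are pairwise perpendicular along $M$. Equivalently, $G$ is diagonal on $M$.

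**Assumption 2.** In the tubular coordinates $(q,s)\mapsto q+\sum s_in_i(q)$, where $q\in M$ and $n_i=\nabla f_i/|\nabla f_i|$, the $q$ directions are perpendicular to the $s$ directions.

The calculations in [C18] take $(q,s)$ to be an orthogonal change of coordinates, and Assumption 2 is the only consequence of this that we keep. It says that $\partial_un_i\cdot n_j=0$ for every tangent vector $u$. Given Assumption 1, this means
$$PH_i\nabla f_j=0\quad\text{on } M,\qquad i\ne j.\tag{3.2}$$

## 4. Preliminary calculations

For a near point $w$, put $q=\pi(w)$ and $\nu=w-q$. Unless indicated otherwise, $f$ and $J$ are evaluated at $w$, while $P$, $G$, $H_i$ and functions defined on $M$ are evaluated at $q$. The matrices $A,B,Q$ below have entries in $\mathbb R^n$, and we treat their $n$ components separately.

Since $\nu$ is normal to $M$ at $q$ and $f=J(q)\nu+O(|\nu|^2)$, the lengths $|f|$ and $|\nu|$ are comparable, and
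$$\nu=J(q)^TG^{-1}f+O(|f|^2).\tag{4.1}$$

**Lemma 2.** *There are a smooth map $\Phi=\pi+O(|f|^2)$ and a smooth antisymmetric matrix $A$ on $M$ such that, at near points,*
$$D\Phi\,\nabla f_i=(Af)_i+O(|f|^2).\tag{4.2}$$
*Under Assumptions 1 and 2, $A=0$.*

**Proof.** The map $\pi$ is constant on normal fibers, so $D\pi(w)\nabla f_i(q)=0$. Also $D\pi(w)=P+O(|\nu|)$. By (4.1),
$$D\pi(w)\nabla f_i(w)=PH_i\nu+O(|\nu|^2)=(Bf)_i+O(|f|^2),$$
where $B_{ij}=\sum_kPH_i\nabla f_k(q)\,(G^{-1})_{kj}$. Split $B=GQ+A$ by Lemma 1, and define
$$\Phi=\pi-\tfrac12f^TQf.$$
The derivative of $\frac12f^TQf$ along $\nabla f_i$ is $(GQf)_i+O(|f|^2)$, which gives (4.2). Under the two assumptions $G$ is diagonal, and so is $B$ by (3.2). ∎

On $M$ we have $\Phi(q)=q$ and $D\Phi=P$. We multiply $\Phi$ by a cutoff that equals $1$ at all near points, so that it is defined on $\mathbb R^n$ and has bounded derivatives. To measure the distance from $M$ we use
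$$\zeta(w)=w-\Phi(w),\qquad r(w)=|\zeta(w)|.$$
At near points $\zeta=\nu+O(|\nu|^2)$. Hence $r$ is comparable to $|f|$ and $|\nu|$, and $J\zeta=f+O(r^2)$.

**Lemma 3.** *Let $w$ be near, let $h\in\mathbb R^d$ be arbitrary, and put $w'=w-J^Th$ and $r=r(w)$. Then*
$$\Phi(w')=\Phi(w)-\tfrac14\nabla_M(h^TGh)-h^TA\big(f-\tfrac12Gh\big)+Rh+O(|h|^2r+|h|^3),\tag{4.3}$$
$$r(w')^3=r^3-3r\,h\cdot f+Sh+O(|h|^2r+|h|^3),\tag{4.4}$$
*where the linear maps $R=O(r^2)$ and $S=O(r^3)$ depend on $w$ but not on $h$.*

**Proof.** Hold $h$ fixed and consider the gradient field $v=J^Th=\nabla(h\cdot f)$. By (4.2),
$$D\Phi\,v=h^TAf-Rh,\qquad R=O(r^2).\tag{4.5}$$
Differentiate this identity at $q$ in the direction $v(q)$. At that point $f=0$, the derivative of $f$ is $Gh$, and the derivative of $R$ is zero. The derivative of $v$ is $\frac12\nabla|v|^2$, and $|v|^2=h^TGh$ on $M$. So at $q$,
$$D^2\Phi[v,v]+\tfrac12\nabla_M(h^TGh)=h^TAGh.$$
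Insert these two identities into
$$\Phi(w')=\Phi(w)-D\Phi\,v+\tfrac12D^2\Phi[v,v]+O(|h|^3).$$
Evaluating the quadratic term at $q$ instead of $w$ costs $O(|h|^2r)$, and we obtain (4.3).

For (4.4), the increment $\Delta=\zeta(w')-\zeta(w)$ is $O(|h|)$, and equals $-v+D\Phi\,v+O(|h|^2)$. Substitute it into
$$|\zeta+\Delta|^3=r^3+3r\,\zeta\cdot\Delta+O(r|\Delta|^2+|\Delta|^3).$$
Both $\zeta\cdot v-h\cdot f=h\cdot(J\zeta-f)$ and $\zeta\cdot D\Phi\,v$ are linear in $h$ with coefficients $O(r^2)$. This gives (4.4). ∎

We will track $e_t=\Phi(w_t)-m_t$ and $r_t=r(w_t)$. Since $\Phi$ is Lipschitz and fixes $m_t$,
$$|w_t-m_t|\le|e_t|+r_t\le C|w_t-m_t|.\tag{4.6}$$
In particular, $w_t$ is near when $|e_t|+r_t$ is small. For near $w_t$, equation (3.1) gives
$$m_{t+1}-m_t=-\eta\nabla_MK(\pi(w_t))+O(\tau^2|e_t|+\tau^2r_t+\tau^4).\tag{4.7}$$

## 5. $L_1$ without noise

Suppose that Assumption 1 holds, and take $h_t=\tau\sigma_t$ and $\eta=\tau^2/8$. Let $N$ be the number of times $t<T/\tau^2$ at which $\sigma_{t+1}\ne-\sigma_t$. Thus $N$ counts the steps that fail to cross every $M_i$. We make the following estimates up to and including the first iterate that is not near, if there is one.

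First we bound $r_t$. Since $h_t\cdot f(w_t)=\tau L_1(w_t)\ge c\tau r_t$, equation (4.4) gives
$$r_{t+1}^3\le r_t^3-c\tau r_t^2+C(\tau^2r_t+\tau^3).$$
Here the term $Sh_t=O(\tau r_t^3)$ has been absorbed, because $r_t$ is small. So $r_{t+1}\le r_t-c\tau$ whenever $r_t$ exceeds a suitable constant times $\tau$. In all cases $r_{t+1}\le r_t+C\tau$.

It follows that $r_t=O(\tau)$ from some time $t_0=O(\rho/\tau)$ onward. Both sequences take steps of length $O(\tau)$, so $|w_t-m_t|=O(\rho)$ for $t\le t_0$.

Next we bound $e_t$ for $t\ge t_0$. Because $G$ is diagonal, $h_t^TGh_t=\tau^2K/2$ on $M$, whatever the signs are. Subtracting (4.7) from (4.3) gives
$$e_{t+1}=e_t-a_t+O(\tau^2|e_t|+\tau^3),\qquad a_t=h_t^TA\big(f(w_t)-\tfrac12Gh_t\big)=O(\tau^2).\tag{5.1}$$

Under Assumption 2, $a_t=0$. Without it, suppose that $h_{t+1}=-h_t$. Since $f(w_{t+1})=f(w_t)-Gh_t+O(\tau^2)$, the vector $f-\frac12Gh$ is the same at times $t$ and $t+1$ up to $O(\tau^2)$. The matrix $A$ changes by $O(\tau)$, so $a_t+a_{t+1}=O(\tau^3)$. Any interval of times splits into such pairs and at most $N+1$ single times. Hence all partial sums of the $a_t$ are $O(\tau+N\tau^2)$.

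Summing (5.1) and applying Gronwall's inequality gives $|e_t|=O(\rho+\tau+N\tau^2)$, where the last term is absent under Assumption 2. By (4.6), the same bound holds for $|w_t-m_t|$. When this bound is small, there can be no first iterate that is not near. This establishes the first theorem.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $w_t$ be discrete gradient descent on $L_1$ with step size $\tau$, and let $m_t$ be gradient descent on $K$ with step size $\tau^2/8$. For every $m_0\in M$ and $T>0$ there are $C,\delta>0$ such that*
$$\max_{t\le T/\tau^2}|w_t-m_t|\le C(\rho+\tau+N\tau^2)$$
*whenever $\rho+\tau+N\tau^2\le\delta$. If Assumption 2 also holds, then $N\tau^2$ may be deleted from both the hypothesis and the conclusion.*

The statement in [C18] is conditional on the emergence of secondary gradient descent, which is described there as crossing every $M_i$ at every step. That is the case $N=0$, and it does not need Assumption 2. With Assumption 2, no condition on emergence is needed.

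## 6. $L_2$ with or without noise

We now drop both assumptions, and take $h_t=2\tau(f(w_t)+\xi_t)$ and $\eta=\tau^2\epsilon^2/2$. Let $\mathbb E_t$ denote expectation given the process up to time $t$. Suppose that $|e_t|+r_t\le\delta$, for a small constant $\delta\le1$ to be chosen. Then
$$\mathbb E_th_t=2\tau f,\qquad \mathbb E_th_th_t^T=4\tau^2\epsilon^2I+O(\tau^2r_t^2),\qquad \mathbb E_t|h_t|^4=O(\tau^4).$$

Take expectations in (4.3). Antisymmetry gives $f^TAf=0$ and $\operatorname{tr}(AG)=0$, so the term containing $A$ contributes only $O(\tau^2r_t^2)$. Up to the same error, the gradient term contributes $-\tau^2\epsilon^2\nabla_M\operatorname{tr}G=-\eta\nabla_MK$. The term $Rh_t$ contributes $O(\tau r_t^3)$. Subtracting (4.7), we find
$$\mathbb E_t(e_{t+1}-e_t)=O(\tau^2|e_t|+\tau r_t^3+\tau^2r_t+\tau^3).$$
By (4.5) and Taylor's formula, the increment of $\Phi$ is $O(|h_t|r_t+|h_t|^2)$. Hence
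$$\mathbb E_t|e_{t+1}-e_t|^2=O(\tau^2r_t^2+\tau^4).$$
Finally, (4.4) and $|f|\ge cr_t$ give
$$\mathbb E_tr_{t+1}^3\le r_t^3-c\tau r_t^3+C(\tau r_t^4+\tau^2r_t+\tau^3).$$

These three estimates combine into one for the quantity
$$W_t=|e_t|^2+r_t^3,$$
namely
$$\mathbb E_tW_{t+1}\le(1+C\tau^2)W_t-(c-C\delta)\tau r_t^3+C\tau^2r_t+C\tau^3.$$
Choose $\delta$ so that $C\delta\le c/2$. The maximum of $C\tau^2r-\frac c2\tau r^3$ over $r\ge0$ is $O(\tau^{5/2})$, so
$$\mathbb E_tW_{t+1}\le(1+C\tau^2)W_t+C\tau^{5/2}.\tag{6.1}$$

Given $0<\gamma\le\delta$, let $\theta$ be the first time at which $|e_t|+r_t\ge\gamma$. The stopped sequence $W_{t\wedge\theta}$ satisfies (6.1) at every step, and $W_0=O(\rho^2)$ for $\rho\le\delta$. Gronwall's inequality gives
$$\mathbb E\,W_{t\wedge\theta}\le C(\rho^2+\sqrt\tau),\qquad t\le T/\tau^2.$$
If $|w_t-m_t|\ge\gamma$ for some $t\le T/\tau^2$, then $\theta\le T/\tau^2$ by (4.6), and $W_\theta\ge(\gamma/2)^3$. Markov's inequality now yields the second theorem.

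**Theorem 2.** *Let $w_t$ be $\epsilon$-noisy gradient descent on $L_2$ with step size $\tau$, and let $m_t$ be gradient descent on $K$ with step size $\tau^2\epsilon^2/2$. For every $m_0\in M$, $T>0$ and $\epsilon\ge0$ there are $C,\delta>0$ such that*
$$\mathbb P\Big(\max_{t\le T/\tau^2}|w_t-m_t|\ge\gamma\Big)\le\frac{C(\rho^2+\sqrt\tau)}{\gamma^3}$$
*whenever $\rho\le\delta$ and $0<\tau,\gamma\le\delta$.*

In particular, the maximal distance between the two sequences tends to zero in probability as $\tau\to0$ and $w_0\to m_0$. When $\epsilon=0$ the sequence $m_t$ is constant, so without noise there is no secondary motion on this time scale.

## 7. Two examples

The proofs are complete. The examples in this section explain the form of Theorem 1.

**The step size.** Let $f(x,y)=e^xy$. Then $M$ is the $x$-axis, the tubular coordinates are Cartesian, and $K=2e^{2x}$. A step of gradient descent on $L_1$ is
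$$x'=x-\tau e^x|y|,\qquad y'=y-\tau e^x\operatorname{sgn}y.$$
So $x$ never increases, and $y$ remains $O(\tau)$ if it starts so. Direct substitution gives the exact identity
$$x'-\tfrac12y'^2=x-\tfrac12y^2-\frac{\tau^2}{8}\,\frac{dK}{dx}.$$
Thus the effective step size is $\tau^2/8$.

The extra factor of two in [C18, §5] arises when the relation $|s_{i,t}|+|s_{i,t+1}|=\tau|\partial f_i/\partial s_i|$ is substituted inside $\partial/\partial q_k$. That derivative has to be taken first, with $s$ held fixed.

**The term $N\tau^2$.** On $\mathbb C\times\mathbb R$, with coordinates $(\omega,z)$, put
$$u=u_1+iu_2=e^{-iz}\omega,\qquad f_k=\varphi(u_k),\qquad\varphi(x)=x-x^3+x^5.$$
The hypersurfaces $M_1$ and $M_2$ are helicoids meeting perpendicularly along the $z$-axis, and $K=4$ is constant. Where $u_1>0>u_2$, a step of gradient descent on $L_1$ is
$$z'=z-\alpha,\qquad u'=e^{i\alpha}\big(u-\tau\varphi'(u_1)+i\tau\varphi'(u_2)\big),$$
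with $\alpha=\tau\big(\varphi'(u_1)u_2+\varphi'(u_2)u_1\big)$.

We look for a point with $u'=iu$. Setting $u=\tau b$, this condition becomes
$$ie^{-i\alpha}b=b-\varphi'(\tau b_1)+i\varphi'(\tau b_2).$$
The equation is smooth in $b$ and $\tau^2$, and at $\tau=0$ it reads $(1-i)b=1-i$. The implicit function theorem gives a solution
$$b=1-(1+i)\tau^2+O(\tau^4),\qquad\alpha=\tau^2+O(\tau^4),$$
which does satisfy $u_1>0>u_2$ for small $\tau$.

The function $L_1$ is invariant under quarter turns about $M$ and under the screw motions that fix $u$. These are isometries, so the orbit continues as $u_t=i^t\tau b$ and $z_t=z_0-t\alpha$. It stays within $O(\tau)$ of $M$ and travels a distance close to $T$ in $T/\tau^2$ steps, although $K$ is constant.

Here the normal frame twists, and each step crosses only one hypersurface. So the term $N\tau^2$ cannot be dropped under Assumption 1 alone, even when $M$ is a straight line.

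## 8. Conclusion

Both forms of secondary gradient descent come from the term $-\frac14\nabla_M(h^TGh)$ in (4.3). It is a multiple of $\nabla_MK$ for $L_1$ because $G$ is diagonal and $h_i^2=\tau^2$. For $L_2$ it is such a multiple on average, to leading order, because the covariance of $h$ is scalar.

The only competing term is the one containing the antisymmetric matrix $A$. It vanishes in orthogonal coordinates, cancels over two opposite steps, and has negligible mean under label noise. When none of these applies, it can move the sequence along $M$ by itself, as the second example shows.

## References

[ALP22] S. Arora, Z. Li and A. Panigrahi. *Understanding gradient descent on edge of stability in deep learning.* arXiv:2205.09745.

[BGVV20] G. Blanc, N. Gupta, G. Valiant and P. Valiant. *Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process.* COLT 2020.

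[C18] Y. Cooper. *Secondary gradient descent in higher codimension.* Preprint, version dated September 17, 2018.

[DML21] A. Damian, T. Ma and J. Lee. *Label noise SGD provably prefers flat global minimizers.* NeurIPS 2021.

[F83] K. J. Falconer. *Differentiation of the limit mapping in a dynamical system.* J. London Math. Soc. (2) 27, 1983.

[J26] C. Josz. *Implicit regularization of normalized gradient descent.* arXiv:2602.08177.

[K84] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[K91] G. S. Katzenberger. *Solutions of a stochastic differential equation forced onto a manifold by a large drift.* Ann. Probab. 19, 1991.

[LN26] *Label noise improves implicit regularization in linear networks for matrix sensing.* arXiv:2612.13581.

[LWA22] Z. Li, T. Wang and S. Arora. *What happens after SGD reaches zero loss? A mathematical framework.* ICLR 2022. arXiv:2110.06914.

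[PR15] T. L. Parsons and T. Rogers. *Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift: a constructive approach with examples from theoretical biology.* arXiv:1510.07031.

[SSP24] A. Shalova, A. Schlichting and M. Peletier. *Singular-limit analysis of gradient descent with noise injection.* arXiv:2404.12293.
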